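# Non-conservative continuous-time ISS small-gain conditions via higher-order derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give necessary and sufficient small-gain conditions for input-to-state stability (ISS) of continuous-time networks with respect to products of closed sets. Subsystems may be unstable, and no solutions are computed. The condition at a node consists of finitely many inequalities in iterated Lie derivatives, which involve nearby nodes only. It is posed on each sublevel set of the distance to the target, with an arbitrarily small tolerance.

The converse holds for any prescribed analytic functions comparable to the subsystem distances, and for analytic or, after local smoothing, Lipschitz dynamics. All regularity bounds are assumed uniform along the target. In the analytic case, for given bounds and tolerance, the neighborhood radius is at most linear and the order at most exponential in the settling time, regardless of the network size. Both rates are attained. The tolerance can then be zero under local exponential stability and quadratic bounds.

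For analytic systems with a globally asymptotically and locally exponentially stable equilibrium, we obtain a converse, on bounded sets, to the higher-order derivative criteria going back to Butz.

**Index Terms:** large-scale continuous-time systems, converse Lyapunov theorems, higher-order derivatives, input-to-state stability.

## I. Introduction

Classic small-gain theorems [2], [3] deduce stability of a network from ISS of its parts. They cannot account for a subsystem that is stabilized by its neighbors. In discrete time this defect is repaired by asking for a decrease only after $M$ steps [4]–[6]. Noroozi, Geiselhart, Grüne, Rüffer and Wirth [1] developed such conditions for closed sets and proved their necessity under a restriction on the decay rate. Necessity for exponentially ISS infinite networks is shown in [7]. These conditions are useful because the estimate at a node is an explicit inequality in the nodes at most $M$ edges away.

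The final section of [1] asks how much of this survives in continuous time. Finite-time Lyapunov functions are available [8], [9], but they are defined through the flow. The flow is rarely known, may be incomplete, and in general couples all nodes instantly. Higher-order derivatives are named in [1] as a possible substitute, but are judged not to decouple sparse cyclic networks.

Stability criteria in higher-order derivatives go back to Butz [10] and Gunderson [11]; see also [12], and [14] for systems with inputs. Ahmadi and Parrilo [13] showed how such criteria produce a classic Lyapunov function. These are sufficient conditions, and we know of no converse for a prescribed function and nonlinear dynamics. There are two difficulties. The Taylor series of $V(x(t))$ may diverge long before $V$ has decayed, and with inputs $V(x(t))$ is not even smooth.

We show that higher-order derivatives do yield local, non-conservative conditions. As one step we take the operator $1+aL$, where $L$ is a Lie derivative and $a>0$. The main tool, Theorem 5, says that for analytic data and the *harmonic* step sizes $a_k=h/k$, products of such operators reproduce the flow up to an error $O(h^2)$. The error is uniform in time and dimension as long as solutions stay where the analytic bounds hold. The vector field may change at every step. This leads to the following results.

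- For analytic systems, ISS is equivalent to estimates on the iterated derivatives of any prescribed analytic function comparable to the distance from the target (Theorem 6). The decay rate is unrestricted, and $h$ depends on the sublevel set considered.
- For analytic or Lipschitz networks, ISS is equivalent to local small-gain conditions on prescribed analytic subsystem functions, required on every sublevel set and for every positive tolerance (Theorems 8, 9 and 11). Order and radius do not depend on the number of nodes. For analytic networks their growth with the settling time is optimal (Examples 13 and 14).

For noncompact targets, all regularity bounds must be uniform along the target.

Several ingredients are borrowed. The sufficiency proofs use a cascade of scalar comparison inequalities, in the spirit of [11], [14] and of high-order barrier functions [15]. For a single vector field, $\prod_k(1+hL/k)$ is, up to a time shift, a Hirschman–Widder inversion operator [16]. The weighted norms behind Theorem 5 refine those of Nagumo's proof of the Cauchy–Kovalevskaya theorem [17]. The localization is a light-cone argument in the manner of Lieb and Robinson [18].

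Section II fixes notation. Section III treats a single system and Section IV treats networks. Applications follow in Section V and conclusions in Section VI. The two approximation results are proved in the appendix.

## II. Notation

Throughout, $|\cdot|$ is the maximum norm on $\mathbb R^N$ or $\mathbb C^N$, and $|z|_K$ is the distance to $K$, with $|z|_\emptyset=\infty$. For $K\subset\mathbb R^N$ let $U_\rho(K)=\{z\in\mathbb C^N:|z|_K<\rho\}$. Inputs are measurable and bounded, with supremum norm $\|u\|$. The classes $\mathcal K,\mathcal K_\infty,\mathcal{KL}$ are the usual ones. Smooth means $C^\infty$, and $L_gW=DW\cdot g$. A function has a *double zero* on $Z$ if it vanishes there together with its derivative.

Restriction to complex lines gives two dimension-free facts. By Cauchy's estimate, a holomorphic map bounded by $B$ on $U_{\lambda+\rho}(K)$ has derivative of operator norm at most $B/\rho$ on $U_\lambda(K)$. By the Schwarz lemma, if $H$ is holomorphic, bounded by $b$ on $U_\lambda(K)$, and has a double zero on $Z\subset K$, then
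$$|H(z)|\le b\min\{1,|z|_Z/\lambda\}^2,\qquad z\in K.\tag{1}$$

## III. Finite-Step ωISS Lyapunov Functions in Continuous Time

Consider
$$\Sigma:\quad \dot x=f(x,u),\qquad x(t)\in\mathbb R^n,\ u(t)\in\mathbb R^q,\tag{2}$$
with solutions $x(t,\xi,u)$. Let $\mathcal A\subset\mathbb R^n$ be closed and nonempty, and put
$$\omega(\xi)=|\xi|_{\mathcal A},\qquad D_R=\{(\xi,\mu):\omega(\xi)\le R,\ |\mu|\le R\}.$$
We always assume that $f$ is bounded and Lipschitz on each $D_R$. For compact $\mathcal A$ this is local Lipschitz continuity. Forward completeness is not assumed, but a solution along which $\omega$ stays bounded exists for all $t\ge0$.

**Definition 1.** $\Sigma$ is *ωISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that all solutions satisfy
$$\omega(x(t,\xi,u))\le\max\{\beta(\omega(\xi),t),\gamma(\|u\|)\}.\tag{3}$$

**Definition 2.** A map of $(\xi,\mu)$, or of $\xi$ alone, has *analytic bounds $(\rho,B)$ at level $R$* if it extends holomorphically to $U_{3\rho}(D_R)$ and is bounded there by $B$. It is *uniformly analytic* if it has such bounds, with $\rho,B>0$, at every level.

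For compact $\mathcal A$, every real analytic map is uniformly analytic.

**Definition 3.** A *splitting* of $f$ is a map $F(\xi,\eta,\mu)$, smooth in $\xi$, with $F(\xi,\xi,\mu)=f(\xi,\mu)$. Given splittings $F_k$ and step sizes $a_k>0$, the *iterates* of a smooth function $V$ are $V^0=V$ and
$$V^k(\,\cdot\,;v^1,\dots,v^k)=\big(1+a_kL_{F_k(\cdot,v^k)}\big)V^{k-1}(\,\cdot\,;v^1,\dots,v^{k-1}),\tag{4}$$
where the $v^l=(\eta^l,\mu^l)$ are constant parameters. We write $t_k=a_1+\dots+a_k$.

The choice $F_k=f(\xi,\mu)$ gives the *plain iterates* $V^k(\xi;\mu)$, with $\mu=(\mu^1,\dots,\mu^k)$. Without inputs these are $V+a_1\dot V$, then $V+(a_1+a_2)\dot V+a_1a_2\ddot V$, and so on. In Section IV, $\eta$ will stand for states that are treated as inputs.

For a list $\mu$ of length $m$, let $u_\mu$ be the input that equals $\mu^k$ on $I_k=[t_m-t_k,\,t_m-t_{k-1})$ and vanishes from time $t_m$ on.

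Bounds on the iterates give bounds on solutions, with no discretization error.

**Lemma 4.** Let $x$ solve (2) on $[0,t]$ and let $\Gamma=\{(x(\tau),u(\tau)):0\le\tau\le t\}$. Suppose that $V^k(x(0);v)\le b_k$ for $k<M$ and $v\in\Gamma^k$, and that $V^M(x(\tau);v)\le b_M$ for $\tau\in[0,t]$ and $v\in\Gamma^M$. Let $S_k$ be the $k$th partial sum of independent exponential random variables with means $a_1,a_2,\dots$. Then
$$V(x(t))\le\sum_{k=0}^{M-1}\mathbb P(S_k\le t<S_{k+1})\,b_k+\mathbb P(S_M\le t)\,b_M.\tag{5}$$

*Proof.* For fixed $v\in\Gamma^{k-1}$ and almost every $\tau$, (4) gives
$$a_k\tfrac{d}{d\tau}V^{k-1}(x(\tau);v)=-V^{k-1}(x(\tau);v)+V^k\big(x(\tau);v,(x(\tau),u(\tau))\big).$$
Define $y_M\equiv b_M$ and $a_k\dot y_{k-1}=y_k-y_{k-1}$ with $y_{k-1}(0)=b_{k-1}$. Scalar comparison and downward induction give $V^k(x(\tau);v)\le y_k(\tau)$ for $v\in\Gamma^k$. The $y_k$ solve the backward equations of the birth process with jump times $S_k$, stopped at $M$. Hence $y_0(t)$ is the right side of (5). ∎

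For $a_k=h/k$ this is the Yule process, for which
$$\mathbb P(S_k\le t<S_{k+1})=e^{-t/h}(1-e^{-t/h})^k.\tag{6}$$

All our converse results rest on the next theorem, which is proved in the appendix.

**Theorem 5.** Let $K_m\subset\dots\subset K_0\subset\mathbb R^N$. Let a function $W$ and vector fields $g_1,\dots,g_m$ be holomorphic and bounded by $B$ on $U_{2\rho}(K_0)$, and real at real points. Let
$$a_k=\frac h{k+k_0},\qquad k_0\in\mathbb Z_{\ge0},\qquad 0<h\le2^{-14}\rho/B.$$
Suppose that the flow $\varphi^k$ of $g_k$ satisfies $\varphi^k_t(K_k)\subset K_{k-1}$ for $0\le t\le a_k$. Let $Z\subset K_m$ be a possibly empty set, forward invariant under every $g_k$, on which $W$ has a double zero.

Put $W^0=W$ and $W^k=(1+a_kL_{g_k})W^{k-1}$. For $z_m\in K_m$ put $z_{k-1}=\varphi^k_{a_k}(z_k)$. Then
$$|W^m(z_m)-W(z_0)|\le700B\Big(\frac{hB}\rho\Big)^2\sum_{k=1}^m\frac{\min\{1,|z_k|_Z/\rho\}^2}{(k+k_0)^{3/2}}.\tag{7}$$

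The elapsed time $t_m$ diverges as $m\to\infty$, while the sum in (7) stays below $3$.

**Theorem 6.** Let $f$ and $V$ be uniformly analytic, with $\underline\alpha\circ\omega\le V\le\overline\alpha\circ\omega$ for some $\underline\alpha,\overline\alpha\in\mathcal K_\infty$. The following are equivalent.

1. $\Sigma$ is ωISS.
2. There are $\hat\beta\in\mathcal{KL}$ and $\hat\gamma\in\mathcal K$ such that, for each $R>0$ and some $h=h(R)\in(0,1]$, the plain iterates with $a_k=h/k$ satisfy
$$V^k(\xi;\mu)\le\max\{\hat\beta(\omega(\xi),t_k),\hat\gamma(|\mu|)\}\tag{8}$$
whenever $k\ge0$, $\omega(\xi)\le R$ and $|\mu|\le R$.

*Proof.* *The implication (ii) ⇒ (i).* Take a solution on $[0,t]$ and put $s=\omega(x(0))$. Choose $R$ so that $(x,u)$ stays in $D_R$ on this interval. Apply Lemma 4 with $b_k=\hat\beta(s,t_k)+\hat\gamma(\|u\|)$ for $k<M$ and $b_M=\hat\beta(R,0)+\hat\gamma(R)$. As $M\to\infty$, the last term in (5) tends to zero.

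Since $t_k\ge h\log(k+1)$, at most $e^{t/(2h)}$ indices have $t_k<t/2$. By (6), their total weight is at most $e^{-t/(2h)}\le e^{-t/2}$. Thus
$$V(x(t))\le\hat\beta(s,t/2)+e^{-t/2}\hat\beta(s,0)+\hat\gamma(\|u\|).$$
This bound does not depend on $R$, and it implies (3).

*The implication (i) ⇒ (ii).* Let $(\rho,B)$ be analytic bounds for $f$ and $V$ at the level
$$R'=\max\{R,\beta(R,0),\gamma(R)\}.\tag{9}$$
Let $\mathcal R\subset\{\omega\le R'\}$ be the set reachable from $\{\omega\le R\}$ with $\|u\|\le R$. Fix $m$, and apply Theorem 5 in the variable $z=(\xi,\mu^1,\dots,\mu^m)$ with $k_0=0$ and
$$g_k(z)=(f(\xi,\mu^k),0),\qquad K_k=\mathcal R\times\{|\mu|\le R\},\qquad Z=\mathcal A\times\{0\}.$$
The set $Z$ is forward invariant by (3). The function $V\ge0$ vanishes there, so it has a double zero. Choose $h\le\min\{1,2^{-14}\rho/B\}$ with $700B^3h^2\rho^{-4}\le1/3$.

Write $s=\omega(\xi)$ and $t=t_m$. Then $z_k=(x(t-t_k,\xi,u_\mu),\mu)$, and (3) and (7) give
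$$V^m(\xi;\mu)\le V(x(t,\xi,u_\mu))+\gamma(|\mu|)^2+|\mu|^2+\tfrac13\sum_{k=1}^mk^{-3/2}\beta(s,t-t_k)^2.$$
As $t_k\le1+\log k$, an index with $t_k>t/2$ satisfies $k>e^{t/2-1}$. Also $\sum_{k\ge y}k^{-3/2}\le3y^{-1/2}$ for $y>0$. Hence (8) holds with
$$\hat\beta(s,t)=2\big[\overline\alpha(\beta(s,t))+\beta(s,t/2)^2+2e^{-t/4}\beta(s,0)^2\big]$$
and $\hat\gamma(s)=2[\overline\alpha(\gamma(s))+\gamma(s)^2+s^2]$. Neither function depends on $R$. ∎

## IV. ωISS Networks in Continuous Time

Now let (2) consist of the subsystems
$$\Sigma_i:\quad\dot x_i=f_i(x_1,\dots,x_\ell,u),\qquad i=1,\dots,\ell.$$
Let $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_\ell$, so that $\omega(\xi)=\max_i|\xi_i|_{\mathcal A_i}$. Fix smooth functions $W_i$ and $\underline\alpha,\overline\alpha\in\mathcal K_\infty$ with
$$\underline\alpha(|\xi_i|_{\mathcal A_i})\le W_i(\xi_i)\le\overline\alpha(|\xi_i|_{\mathcal A_i}).\tag{10}$$
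Draw an edge from $l$ to $j$ if $f_j$ depends on $x_l$. Let $d(j,i)$ be the length of a shortest directed path from $j$ to $i$, or $\infty$ if there is none.

For a set $C$ of nodes, let $P_C$ be the projection onto their coordinates. For smooth $f$ define the splitting
$$F^C(\xi,\eta,\mu)=f\big(P_C\xi+(I-P_C)\eta,\mu\big).$$
The *cluster iterates* $W_i^k$ use $F_k=F^{C_k}$, where $i\in C_1\subset\dots\subset C_M$ and the clusters depend on $i$. They have *radius* $r$ if $d(j,i)\le r$ for all $j\in C_M$. By induction, $W_i^k$ involves only the $f_j$ and $\xi_j$ with $j\in C_k$. It involves $\eta_j^l$ only if $d(j,i)\le r+1$.

**Definition 7.** Let gains $\kappa,\gamma_u\in\mathcal K$ and $\gamma_{ij}\in\mathcal K_\infty\cup\{0\}$ be given, and let $R>0$ and $\varepsilon\ge0$. Put
$$G_i(v)=\max\Big\{\max_{j,l}\gamma_{ij}(W_j(\eta^l_j)),\ \gamma_u(|\mu|),\ \varepsilon\Big\}.$$
Condition $\mathrm{SG}(R,\varepsilon)$ holds if there are an order $M\ge1$, step sizes $a_1,\dots,a_M$, and splittings for each node, such that
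$$W_i^k(\xi;v)\le\max\{\kappa(\omega(\xi)),G_i(v)\},\qquad 0\le k<M,\tag{11}$$
$$W_i^M(\xi;v)\le\max\Big\{\max_j\gamma_{ij}(W_j(\xi_j)),G_i(v)\Big\}\tag{12}$$
for all $i$, all $\xi$ with $\omega(\xi)\le R$, and all $v^l\in D_R$.

Inequality (12) corresponds to the finite-step estimate of [1], and (11) to global $\mathcal K$-boundedness. For $M=1$, $C_1=\{i\}$ and $\varepsilon=0$, (12) is a classic ISS Lyapunov inequality for $\Sigma_i$.

For cluster iterates the test is local. Nodes beyond distance $r+1$ do not appear on the left, and the right side is smallest when their states lie in $\mathcal A_j$.

**Theorem 8.** Suppose that $\mathrm{SG}(R,\varepsilon)$ holds for all $R,\varepsilon>0$ with the same gains, and that
$$\gamma_{i_1i_2}\circ\gamma_{i_2i_3}\circ\dots\circ\gamma_{i_pi_1}<\mathrm{id}\tag{13}$$
for all index sequences of length $1\le p\le\ell$. Then $\Sigma$ is ωISS.

*Proof.* By [19, Theorem 5.5], (13) yields $\sigma_i\in\mathcal K_\infty$ with $\sigma_i^{-1}\circ\gamma_{ij}\circ\sigma_j<\mathrm{id}$. Let $\vartheta<\mathrm{id}$ be the maximum of these functions and $\mathrm{id}/2$. As in [3], put $V(\xi)=\max_i\sigma_i^{-1}(W_i(\xi_i))$. Choose $\chi\in\mathcal K_\infty$ with $\max\{\kappa,\gamma_u\}\le\sigma_i\circ\vartheta\circ\chi$ for all $i$.

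Suppose that $(x,u)\in D_R$ and $V(x)\le s$ on $[t',t]$, where $s>0$ and $s\ge\chi(\|u\|)$. Take $0<\varepsilon\le\min_i\sigma_i(\vartheta(s))$. Along this piece of solution, the right side of (12) is at most $\sigma_i(\vartheta(s))$. Lemma 4 therefore gives
$$W_i(x_i(t))\le\sigma_i(\vartheta(s))+\mathbb P(S_M>t-t')\big[\kappa(\omega(x(t')))-\sigma_i(\vartheta(s))\big]_+.\tag{14}$$

*Stability.* Let $s$ be the maximum of $V(x(\cdot))$ on a compact interval of existence $[0,\bar t]$. If $s>\chi(\max\{\omega(\xi),\|u\|\})$, the bracket in (14) vanishes for $t'=0$. Then $V(x)\le\vartheta(s)<s$ on the whole interval, a contradiction. So solutions exist for all $t\ge0$ and satisfy
$$V(x(t))\le\chi(\max\{\omega(\xi),\|u\|\}).\tag{15}$$

*Uniform asymptotic gain.* Fix $b>0$ and $0<\delta<\chi(b)$. We claim that, after a time depending only on $b$ and $\delta$, every solution with $\omega(\xi)\le b$ satisfies $V(x)\le\max\{\delta,\chi(\|u\|)\}$.

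For $\|u\|>b$ this follows from (15). The remaining solutions satisfy $V\le\chi(b)$ and lie in a common $D_R$. Use $\mathrm{SG}(R,\varepsilon)$ with $\varepsilon=\min_i\sigma_i(\vartheta(\delta))$. By compactness there is $\tau$ such that
$$\sigma_i(\vartheta(s))+\mathbb P(S_M>\tau)\kappa(R)\le\sigma_i\big(\tfrac12(s+\vartheta(s))\big)$$
for all $i$ and all $s\in[\delta,\chi(b)]$. Suppose that $V\le s$ from time $t'$ on, with $\max\{\delta,\chi(\|u\|)\}\le s\le\chi(b)$. By (14), $V\le(s+\vartheta(s))/2$ from time $t'+\tau$ on. The improvement has a positive minimum over $[\delta,\chi(b)]$, so boundedly many repetitions prove the claim.

A stability bound (15) together with this uniform asymptotic gain implies (3) by [20, Lemma 2.7], whose proof applies unchanged with $\omega$ in place of the norm. ∎

The converse is our main result.

**Theorem 9.** Let $f$ and the $W_i$ be uniformly analytic, and let $\Sigma$ satisfy (3). Fix any $\theta\in(0,1)$ and put
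$$\gamma_{ij}=\theta\,\mathrm{id},\quad\kappa=\max\{\underline\alpha,2\overline\alpha\circ\beta(\cdot,0)\},\quad\gamma_u=\max\{\underline\alpha,2\overline\alpha\circ\gamma\}.\tag{16}$$
Let $R>0$ and $\varepsilon\ge0$. Suppose that a settling time $T>0$ and an accuracy $\delta\in(0,1]$ satisfy
$$2\max\{\overline\alpha(\beta(s,T)),\delta s^2\}\le\max\{\theta\underline\alpha(s),\varepsilon\},\qquad0\le s\le R.\tag{17}$$
Then $\mathrm{SG}(R,\varepsilon)$ holds with cluster iterates whose radius and order satisfy
$$r+\log M\le c\,\big(1+T+\log(1/\delta)\big).\tag{18}$$
The constant $c$ depends only on the analytic bounds at the level $R'$ in (9). Moreover, $T$ and $\delta$ satisfying (17) exist in each of the following cases.

- (a) $\varepsilon>0$.
- (b) $\varepsilon=0$, the set $\mathcal A$ is locally exponentially stable for $u=0$, and $c_1s^2\le\underline\alpha(s)\le\overline\alpha(s)\le c_2s^2$ for small $s$, with $c_1>0$. Here $\beta$ and $\gamma$ must be chosen suitably, independently of $R$.

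Local exponential stability means that, for some $C,\lambda>0$, we have $\omega(x(t,\xi,0))\le Ce^{-\lambda t}\omega(\xi)$ whenever $\omega(\xi)$ is small. The proof uses a local version of Theorem 5, also proved in the appendix.

**Lemma 10.** Let $T>0$, $\delta\in(0,1]$ and $0<R\le R'$. Suppose that solutions with $\omega(\xi)\le R$ and $\|u\|\le R$ stay in $\{\omega\le R'\}$ on $[0,T+1]$. Let $f$ and all $W_i$ have analytic bounds $(\rho,B)$ at level $R'$. Then there are cluster iterates satisfying (18), with $c=c(\rho,B)$, such that $T\le t_M\le T+1$ and
$$|W_i^m(\xi;v)-W_i(x_i(t_m,\xi,u_\mu))|\le\delta\tag{19}$$
for all $i$, $m\le M$, $\omega(\xi)\le R$ and $v\in D_R^m$. The order, radius and step sizes depend only on $\rho,B,T,\delta$. If $\mathcal A$ is forward invariant for $u=0$, the left side of (19) is also at most $\delta s^2$, where
$$s=\max\{\omega(\xi),\ \max_l\omega(\eta^l),\ |\mu|\}.$$

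*Proof of Theorem 9.* By (3), Lemma 10 applies, including its last assertion. From (10) and (16) we have $\theta\underline\alpha(s)\le\max\{\theta\underline\alpha(\omega(\xi)),G_i(v)\}$. With (3) and (17) this gives, for $k\le M$,
$$\begin{aligned}W_i^k(\xi;v)&\le2\max\{W_i(x_i(t_k,\xi,u_\mu)),\delta s^2\}\\&\le\max\{2\overline\alpha(\beta(\omega(\xi),t_k)),\ \theta\underline\alpha(\omega(\xi)),\ G_i(v)\}.\end{aligned}$$
This implies (11). For $k=M$, (17) bounds the first term by $\max\{\theta\underline\alpha(\omega(\xi)),\varepsilon\}$. Since $\underline\alpha(\omega(\xi))\le\max_jW_j(\xi_j)$, (12) follows.

In case (a), take $T$ large and $\delta$ small.

In case (b), choose $\tau$ with $Ce^{-\lambda\tau}\le1/2$. For small $\omega(\xi)$ and $\|u\|$, Gronwall's inequality on $D_1$ bounds $|x(t,\xi,u)-x(t,\xi,0)|$ by a fixed multiple of $\|u\|$ on $[0,\tau]$. Iterating over intervals of length $\tau$ yields $C',\lambda',s_0>0$ with
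$$\omega(x(t,\xi,u))\le C'\max\{e^{-\lambda't}\omega(\xi),\|u\|\}\quad\text{if }\omega(\xi),\|u\|\le s_0.$$
Consequently (3) also holds with
$$\tilde\beta(s,t)=C'e^{-\lambda't}s+s\beta(s,t)/s_0,\qquad\tilde\gamma=\max\{\gamma,C'\mathrm{id},\beta(\cdot,0)\}.$$
Indeed, $\beta(s,t)\le\tilde\beta(s,t)$ if $s>s_0$, and $\beta(s,t)\le\tilde\gamma(\|u\|)$ if $s\le s_0<\|u\|$. Now $\sup_{0<s\le R}\tilde\beta(s,t)/s\to0$ as $t\to\infty$. The quadratic bounds then give (17) with $\varepsilon=0$. ∎

Cluster iterates can fail for merely smooth $f$ (Example 13). A modified splitting restores necessity.

**Theorem 11.** Let $\Sigma$ satisfy (3), with $f$ only bounded and Lipschitz on each $D_R$. Let the $W_i$ be uniformly analytic. Then $\mathrm{SG}(R,\varepsilon)$ holds for all $R,\varepsilon>0$ with the gains (16) and splittings
$$F_k(\xi,\eta,\mu)=\tilde f\big(P_{C_k}\xi+(I-P_{C_k})\eta,\mu\big)+(f-\tilde f)(\eta,\mu).\tag{20}$$
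Here $\tilde f_j$ is analytic and depends on no more subsystem states or input components than $f_j$ does. Let $p$ bound the total dimension of these variables for each $j$. Then order, radius and step sizes depend only on $R,\varepsilon,\theta,p$, the comparison functions, and the bounds for $f$ and $W_i$ at level $R'+1$.

*Proof.* Take $T$ as in (17). Let $\Lambda$ bound $|f|$ and the Lipschitz constants of $f$ and the $W_i$ on $D_{R'+1}$. Extend each component of $f_j$, as a function of the variables of $f_j$, to a globally $\Lambda$-Lipschitz function bounded by $\Lambda$. Convolve it with a Gaussian of standard deviation $\sigma$. The result $\tilde f$ is entire and is bounded by $e^{p/2}\Lambda$ where $|\operatorname{Im}z|\le\sigma$. On $D_{R'+1}$ it satisfies $|\tilde f-f|\le\Delta:=p\Lambda\sigma$.

Consider the analytic network $\dot{\tilde x}=\tilde f(\tilde x,u)+(\Delta/R)w$ with the additional input $w$. If $\omega(\xi),\|u\|,\|w\|\le R$, Gronwall's inequality gives
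$$|\tilde x(t)-x(t,\xi,u)|\le2\Delta(T+1)e^{\Lambda(T+1)},\qquad 0\le t\le T+1,$$
provided the right side is less than $1$. Choose $\sigma$ to make it less than $\min\{1,\varepsilon/(4\Lambda)\}$.

Apply (19) to this network at level $R'+1$ with accuracy $\min\{1,\varepsilon/4\}$. Its cluster iterates, evaluated at $w^l=(R/\Delta)(f-\tilde f)(\eta^l,\mu^l)$, are the iterates for (20). Since $|w^l|\le R$, we obtain
$$W_i^k(\xi;v)\le W_i(x_i(t_k,\xi,u_\mu))+\varepsilon/2.$$
Now (11) and (12) follow as in Theorem 9. ∎

**Corollary 12.** Fix any uniformly analytic $W_i$ satisfying (10). Then $\Sigma$ is ωISS if and only if there are gains satisfying (13) for which $\mathrm{SG}(R,\varepsilon)$ holds for all $R,\varepsilon>0$.

The equivalence is uniform in the network size. Consider a family of networks with common $\underline\alpha,\overline\alpha$ and common regularity bounds, including $p$ in the Lipschitz case. By Theorems 9 and 11, a common estimate (3) gives common gains, orders, radii and step sizes. Conversely, for $\gamma_{ij}=\theta\,\mathrm{id}$ the proof of Theorem 8 works with $\sigma_i=\mathrm{id}$ and does not involve $\ell$. Common gains, orders and step sizes therefore give a common estimate (3).

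The next two examples show that the dependence on $T$ in (18) is optimal. In both we evaluate (17) with $\underline\alpha(s)=\overline\alpha(s)=s^2$, $\theta=1/2$ and $\delta=1/4$. It then holds as soon as $\beta(s,T)\le s/2$.

**Example 13 (exponential order is necessary).** For even $N\ge2$ let
$$\dot x_1=-\psi(x_2)x_1,\qquad\dot x_2=1,\qquad\psi=\tanh^N,\qquad\mathcal A=\{0\}\times\mathbb R.$$
Since $|\tanh z|<1$ for $|\operatorname{Im}z|<\pi/4$, the analytic bounds do not depend on $N$. Moreover,
$$\int_{\mathbb R}(1-\psi)=2\int_0^1\frac{1-y^N}{1-y^2}\,dy\le2+\log N.$$
Thus we may take $\beta(s,t)=s\min\{1,Ne^{2-t}\}$ and $T=3+\log N$.

Now allow any $W_i$ satisfying (10), any step sizes and clusters, and any gains satisfying (13). Necessarily $W_2=0$. For $v=0$, induction shows that $W_1^k-W_1$ is a smooth multiple of $\xi_2^{N+1-k}$ for $k\le N$. If $M\le N$, then (12) at $\xi=(R,0)$ reads
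$$W_1(R)\le\max\{\gamma_{11}(W_1(R)),\varepsilon\}.$$
This is false for $\varepsilon<W_1(R)$. Hence such a tolerance requires $M>N=e^{T-3}$.

If instead $\psi\ge0$ is smooth, vanishes near $0$ and equals $1$ outside $[-1,1]$, the system is still ωISS, but $W_1^k=W_1$ at that point for every $k$. So analyticity cannot be weakened to smoothness in Theorems 6 and 9.

**Example 14 (linear radius is necessary).** Let $\dot x_1=-x_1$ and $\dot x_j=x_{j-1}-x_j$ for $2\le j\le\ell$, with $\mathcal A=\{0\}$ and $W_j=\xi_j^2$. Then $|x(t)|\le\mathbb P(S>t)|\xi|$, where $S$ is a sum of $\ell$ independent standard exponential variables. By Markov's inequality we may take $T=2\ell$.

Suppose the clusters of node $\ell$ omit node $1$. At $\xi=\eta^l=(R,\dots,R)$, all relevant components of the splittings vanish, so $W_\ell^M=R^2$. For the gains (16) and $\varepsilon<R^2$ this contradicts (12). Hence $r\ge\ell-1=T/2-1$.

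Particular networks may need only a low order.

**Example 15.** Let $\mathcal A=\{0\}$ and consider a ring of at least two pairs of scalar nodes,
$$\dot p_i=p_i-2q_i+\tfrac1{20}\sin p_{i-1},\qquad\dot q_i=2p_i-3q_i.$$
Each $p_i$-subsystem is unstable. Take the cluster $\{p_i,q_i\}$ and $a_1=a_2=a_3=1/2$. Drop the index, put $y=p-q$, and let $d_l$ be the coupling term evaluated at $\eta^l$. The third iterates of $p^2$ and $q^2$ are, respectively,
$$d_1\big(\tfrac p4+y\big)+d_2\tfrac{p+3y}2+2d_3y+\tfrac12d_1d_2+\tfrac34d_1d_3+d_2d_3$$
and $d_2(q/2+y)+2d_3y$. With $s=\max\{|\xi|,|\eta|\}$ we have $|d_l|\le s/20$, so both are at most $s^2/2$. Young's inequality gives (11) with a quadratic $\kappa$. Thus $\mathrm{SG}(R,0)$ holds with $M=3$ and $\gamma_{ij}=\mathrm{id}/2$, for every $R$ and every length of the ring.

## V. Applications

### A. A converse for higher-order derivative criteria

The criteria in [10], [12], [14] ask that a linear combination of derivatives of $V$ be negative. Theorem 9 shows that, on bounded sets, $V$ can be prescribed in advance.

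**Corollary 16.** Let the origin be globally asymptotically stable for the real analytic system $\dot x=f(x)$. Let $V$ be real analytic, positive definite and radially unbounded, with positive definite Hessian at $0$. Let $R>0$. The following are equivalent.

1. $Df(0)$ is Hurwitz.
2. There is a Hurwitz polynomial $Q$ with positive coefficients such that $Q(L_f)V(\xi)<0$ for $0<|\xi|\le R$.

*Proof.* Assume (i). Apply Theorem 9(b) with $\ell=1$ and $\theta=1/4$. The iterates do not depend on $\eta$, so setting $\eta=0$ gives $\prod_k(1+a_kL_f)V\le V/4$ on the ball. Put $Q(z)=\prod_k(1+a_kz)-1/2$. Its coefficients are positive, and $Q(L_f)V\le-V/4$. It is Hurwitz because the product has modulus at least $1$ when $\operatorname{Re}z\ge0$.

Assume (ii). Let $g(\xi)=Df(0)\xi$ and let $V_2$ be the quadratic part of $V$. Taking quadratic parts gives $Q(L_g)V_2\le0$. Stability excludes eigenvalues with positive real part. An eigenvalue on the imaginary axis would give a nonzero periodic or constant solution of $\dot x=g(x)$. The mean of $Q(L_g)V_2$ along it equals $Q(0)$ times the mean of $V_2$, which is positive. This is a contradiction. ∎

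As in [13], the function $\tilde Q(L_f)V$ with $\tilde Q(z)=(Q(z)-Q(0))/z$ is then a classic Lyapunov function on every forward invariant subset of the ball. It is a polynomial if $f$ and $V$ are. Polynomial Lyapunov functions on bounded sets are known to exist [21]. The corollary places one in the span of the derivatives of the given $V$.

### B. Time-varying networks and observers

A time-varying network is covered by adding a clock node with $\mathcal A_0=\mathbb R$ and $W_0=0$. The regularity bounds must then be uniform in time.

For distributed observers as in [1], let node $i$ carry the pair $(x_i,\hat x_i)$, let $\mathcal A_i$ be the diagonal, and let $W_i$ be the squared Euclidean estimation error. Suppose the joint dynamics is bounded and Lipschitz on each $D_R$, as it is for phase models with trigonometric coupling. Corollary 12 then gives a necessary and sufficient condition for ISS of the estimation error. Taking the observer to be a copy of an unforced plant gives the same for incremental asymptotic stability.

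## VI. Conclusions and Outlook

The operators $1+a_kL$ with harmonic step sizes supply a notion of step for continuous-time systems. Under the stated regularity assumptions they give small-gain conditions that are necessary and sufficient, use no solutions, and involve neighborhoods whose radius does not depend on the size of the network. This answers, for these classes of systems, the continuous-time question raised in [1].

The order depends on the level $R$ and, in general, on the tolerance $\varepsilon$. We do not claim that one order works globally. The constants in the proofs are far too pessimistic for computation, so step sizes should be optimized in applications. The network results also require a product target. Local conditions for targets such as synchronization manifolds remain to be found.

## Appendix

### A. Proof of Theorem 5

Rescaling space, time and $W$, we may assume $\rho=B=1$ and $h\le2^{-14}$. Then $\|Dg_k\|\le1$ on $U_1(K_0)$, and all $W^k$ are holomorphic on $U_2(K_0)$. Put $w(d)=1-d^8$ and
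$$c_k=\prod_{l=1}^k\big(1+87h^2(l+k_0)^{-7/4}\big)\le2.$$
We first prove by induction that
$$|W^k(z)|\le c_k\,w(|z|_{K_k})^{-(k+k_0+1)},\qquad z\in U_1(K_k).\tag{21}$$
This is clear for $k=0$. For the induction step write $\nu=k+k_0$, $a=h/\nu$ and $d=|z|_{K_k}<1$. The flow $\varphi^k_s(z)$ is holomorphic in complex time $|s|<1$, with $|\varphi_s^k(z)-z|\le|s|$. Put
$$G(s)=W^{k-1}(\varphi^k_s(z))/c_{k-1},$$
so that $W^k(z)=c_{k-1}(G(0)+aG'(0))$. Since $K_k\subset K_{k-1}$, the induction hypothesis gives
$$|G(s)|\le w(d+|s|)^{-\nu}\qquad\text{if }d+|s|<1.\tag{22}$$

*The case $d\ge1/2$.* Let $r=(1-d)/(\nu+1)$. Concavity of $w$ and $w(1)=0$ give $w(d+r)\ge\frac\nu{\nu+1}w(d)$. Hence $|G|\le e\,w(d)^{-\nu}$ for $|s|\le r$. By Cauchy's estimate,
$$|G(0)+aG'(0)|\le w(d)^{-\nu}\Big(1+\frac{2eh}{1-d}\Big).$$
We have $2eh\le2^{-11}\le d^8/8$ and $w(d)\le8(1-d)$. The last factor is therefore at most $1+d^8/w(d)=1/w(d)$, which gives (21).

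*The case $d<1/2$.* Let
$$\lambda_0=\tfrac12\nu^{-1/8},\qquad\lambda=\max\{d,\lambda_0\},\qquad r=\frac{2^{-9}}{\nu\lambda^7}.$$
From $\nu\lambda^8\ge2^{-8}$ we get $r\le\lambda/2$, so $d+r\le3\lambda/2\le3/4$. On $[0,3/4]$ we have $(-\log w)'(y)\le9y^7$. Thus
$$\nu\log\frac{w(d)}{w(d+r)}\le9(3/2)^72^{-9}<1,$$
and again $|G|\le e\,w(d)^{-\nu}$ for $|s|\le r$. Since $a/r=2^9h\lambda^7\le1/2$, summing the Taylor series of $G$ gives
$$|G(0)+aG'(0)-G(a)|\le2^{19}e\,h^2\lambda^{14}\,w(d)^{-\nu}.\tag{23}$$
The coefficient of $w(d)^{-\nu}$ is at most $87h^2\nu^{-7/4}$ if $\lambda=\lambda_0$, and at most $d^8/2$ if $\lambda=d$.

To bound $G(a)$, compare the trajectory of $z$ with those of nearly closest points of $K_k$. The latter remain in $K_{k-1}$, so Gronwall's inequality gives $|\varphi_a^k(z)|_{K_{k-1}}\le e^ad\le3/4$. Moreover,
$$\nu\log\frac{w(d)}{w(e^ad)}\le\tfrac98\nu(e^{8a}-1)d^8\le10hd^8.$$
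The induction hypothesis now gives $|G(a)|\le(1+d^8/2)w(d)^{-\nu}$. Together with (23),
$$|G(0)+aG'(0)|\le\big(1+d^8+87h^2\nu^{-7/4}\big)w(d)^{-\nu}.$$
As $1+d^8\le1/w(d)$, this proves (21).

*Summing the errors.* Let $E_k=W^k-W^{k-1}\circ\varphi^k_{a_k}$. On $U_{\lambda_0}(K_k)$ we have $\lambda=\lambda_0$, and Bernoulli's inequality gives $w(d)^{-\nu}\le256/255$. So (23) yields $|E_k|\le175h^2\nu^{-7/4}$ there.

By invariance of $Z$, a double zero on $Z$ is preserved under composition with $\varphi_t^k$ for $t\ge0$. Differentiating at $t=0$ shows that it is also preserved by $L_{g_k}$. Hence every $W^k$ and $E_k$ has a double zero on $Z$. By (1) and $\lambda_0^{-2}=4\nu^{1/4}$,
$$|E_k(z_k)|\le700h^2\nu^{-3/2}\min\{1,|z_k|_Z\}^2.$$
Finally, $W^m(z_m)-W(z_0)=\sum_{k=1}^mE_k(z_k)$. Undoing the scaling gives (7). ∎

### B. Proof of Lemma 10

Put $L=B/\rho$, $h=\min\{1,2^{-14}/L\}$ and $\rho_1=\frac\rho2e^{-L(T+1)}$. Let $r_0\ge0$ be the least number with
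$$2Be^{-r_0}\max\{1,\rho_1^{-2}\}\le\delta.\tag{24}$$
Set $k_0=\lceil e^{2r_0}\rceil$ and $a_k=h/(k+k_0)$. Let $M$ be the first index with $t_M\ge T$. For node $i$ choose
$$C_k=\{j:d(j,i)\le r_0+60Lt_{k-1}\}.$$
Then $t_M\le T+1$, the radius is at most $r_0+60LT$, and $M\le(k_0+1)e^{T/h}$. This gives (18).

Fix $1\le m\le M$; the case $m=0$ is trivial. Write $z=(\xi,v)$ and $X_R=\{\omega\le R\}\times D_R^m$. Define
$$g_k(z)=\big(P_{C_k}F^{C_k}(\xi,v^k),0\big),\qquad\hat g_k(z)=\big(f(\xi,\mu^k),0\big).$$
Since $\mathcal A$ is a product, both fields are holomorphic and bounded by $B$ on $U_{3\rho}(X_{R'})$. Their derivatives are bounded by $L$ on $U_{2\rho}(X_{R'})$. By the identity theorem, the extension of $f_j$ depends on the same variables as $f_j$. Also $W_i^k=(1+a_kL_{g_k})W_i^{k-1}$, because $W_i^{k-1}$ does not depend on $\xi_j$ for $j\notin C_k$.

*Step 1: a light-cone estimate.* Take $z\in U_{\rho_1}(X_R)$ and $\lambda_1,\dots,\lambda_m\in[0,1]$. Let $(y(t),v)$ and $(x(t),v)$ start at $z$ and follow $\lambda_kg_k$ and $\lambda_k\hat g_k$, respectively, on $I_k$. For $z\in X_R$, the curve $x$ is a slowed-down solution of (2), so $(x,v)$ stays in $X_{R'}$. For general $z$, Gronwall's inequality keeps $(x,v)$ in $U_{\rho/2}(X_{R'})$.

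Call $j$ *active* on $I_k$ if $j\in C_k$. The active set shrinks as time increases, and $y_j$ is constant once $j$ is inactive. Put
$$b_j(t)=\tfrac\rho2\exp\big(d(j,i)-r_0-60L(t_m-t)\big).$$
For active nodes $b_j\le\rho/2$. We claim that $y$ exists on $[0,t_m]$ and that $|y_j-x_j|\le b_j$ while $j$ is active.

As long as these inequalities hold, $(y,v)$ lies in $U_\rho(X_{R'})$. For an active node $j$ and $t\in I_k$ there are then two possibilities.

- All nodes entering $f_j$ are active. Their distance to $i$ is at most $d(j,i)+1$, so $|\dot y_j-\dot x_j|\le eLb_j$.
- Some node entering $f_j$ is inactive. Then $d(j,i)+1>r_0+60Lt_{k-1}$. As $60La_k\le1$, we get $b_j\ge\rho e^{-2}/2$, so $|\dot y_j-\dot x_j|\le2B\le30Lb_j$.

In both cases $|\dot y_j-\dot x_j|\le\dot b_j/2$. Integration from time $0$ gives the stronger bound $|y_j-x_j|\le b_j/2$. The claim follows by continuation.

*Step 2: the absolute error.* For $\lambda_1=\dots=\lambda_m=1$ put
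$$H(z)=W_i(y_i(t_m))-W_i(x_i(t_m)).$$
This function is holomorphic on $U_{\rho_1}(X_R)$. By Step 1 and Cauchy's estimate, $|H|\le Lb_i(t_m)\le Be^{-r_0}$.

Let $\varphi^k$ be the flow of $g_k$. Define $K_m=X_R$ and $K_{k-1}=\bigcup_{0\le t\le a_k}\varphi^k_t(K_k)$. Step 1, with arbitrary $\lambda_k$, shows that these sets are well defined and lie in $U_\rho(X_{R'})$. Theorem 5 therefore applies. Since $\sum_{k\ge1}(k+k_0)^{-3/2}\le2e^{-r_0}$ and $hL\le2^{-14}$, it gives
$$|W_i^m(z)-W_i(y_i(t_m))|\le Be^{-r_0}\max_k\min\{1,|z_k|_Z/\rho\}^2\tag{25}$$
for $z\in X_R$. With $Z=\emptyset$, the left side of (19) is at most $2Be^{-r_0}\le\delta$.

*Step 3: the relative error.* Suppose that $\mathcal A$ is forward invariant for $u=0$. Take $Z=\mathcal A\times(\mathcal A\times\{0\})^m$, so that $|z|_Z=s$. This set is forward invariant under each $\hat g_k$.

By Nagumo's theorem [22], a closed set $Y$ is forward invariant under a locally Lipschitz field $g$ if and only if $|y+\tau g(y)|_Y=o(\tau)$ as $\tau\downarrow0$ for every $y\in Y$. For $\xi,\eta\in\mathcal A$, the point $\zeta=P_{C_k}\xi+(I-P_{C_k})\eta$ lies in $\mathcal A$. Hence
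$$\omega\big(\xi+\tau P_{C_k}f(\zeta,0)\big)\le\omega\big(\zeta+\tau f(\zeta,0)\big)=o(\tau),$$
so $Z$ is also forward invariant under each $g_k$.

By (10), $W_i$ has a double zero on $Z$. Thus (25) holds for this $Z$, and $H$ has a double zero on $Z$ as well. By (1), $|H(z)|\le Be^{-r_0}(s/\rho_1)^2$. Moreover,
$$\min\{1,|z_k|_Z/\rho\}\le s/\rho_1.$$
This is trivial for $s\ge\rho_1$, and it follows from Gronwall's inequality otherwise. The left side of (19) is therefore at most $2Be^{-r_0}(s/\rho_1)^2$, which is at most $\delta s^2$ by (24). ∎
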